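# Adaptive Confidence Sets in Random Design Binary Regression under Weak Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing honest adaptive $L^2(dx)$ confidence sets for binary regression on $[0,1]^d$ require the unknown design density $g$ to be bounded away from zero and infinity. We replace the lower bound by a bound on $\int g^{-a}$. We replace the upper bound by a reverse Hölder condition, which is void when the minimal smoothness $\beta$ of the regression function exceeds $d/2$. The classical diameters and separation rates survive if and only if $a\ge a_*(\beta)$, where $a_*=2$ for $\beta\ge d/2$, $a_*=\sqrt{(20\beta-d)/(4\beta-d)}-1$ for $d/4<\beta<d/2$, and $a_*=\infty$ for $\beta\le d/4$. We also find the optimal separation rate for every $\beta>0$ and $a\ge1$. For $\beta\ge d/2$, the range of full adaptation is exactly $[\beta,\min(a,2)\beta]$.

---

Observational studies rarely sample all covariate profiles evenly. If the probability of a binary outcome must be reported for every profile, thinly sampled regions count as much as any others. Yet they supply few observations with which to measure the error made there. This paper asks how thin the sampling may become before adaptive uncertainty quantification breaks down.

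We observe independent pairs $(x_i,y_i)_{i=1}^n$ in $[0,1]^d\times\{0,1\}$ with
$$\mathbb P(y=1\mid x)=f(x),\qquad x\sim g .$$
The density $g$ is unknown, and the loss is the $L^2$ distance under Lebesgue measure. We seek a set that covers $f$ uniformly and whose diameter has the minimax order for the unknown smoothness of $f$.

In standard models such sets exist when the smoothness ranges over an interval $[\beta,2\beta]$ (Juditsky and Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006). Over longer intervals, one removes the functions that lie within the testing rate of a smoother class (Bull and Nickl, 2013). Mukherjee and Sen (2018) established this theory for binary regression. They assumed known bounds $0<B_L\le g\le B_U$, and that $g$ is more than twice as smooth as $f$. The closest work to ours is that of Aronow and Lopatto (2026, Theorem 1.1), who removed the smoothness assumption on $g$ and kept the known bounds. Estimation under degenerate designs was studied by Kerkyacharian and Picard (2004), Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014). Those papers do not treat confidence sets.

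Dropping the lower bound creates a new difficulty. Consider a region in which a cell of the relevant size holds about one observation. A cell of much smaller density cannot be recognized there, and $f$ can deviate on such cells almost without trace.

Our results are as follows.

(a) We give an estimator that has the usual rate when $\int 1/g$ is bounded, with a sharper risk bound on small sets (Theorem 1).

(b) We find the minimax goodness of fit rate under a bound on $\int g^{-a}$, for every $a\ge1$ and every smoothness (Theorem 2). It can be polynomially slower than the rate for known $g$.

(c) We construct honest adaptive confidence sets on optimally separated models (Theorem 3). This gives the exact range of $a$ in which the conclusions of Mukherjee and Sen and of Aronow and Lopatto remain true (Corollary 1).

(d) Above smoothness $d/2$, one confidence set is honest under every design density and adapts to the unknown degree of overlap (Theorem 4).

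### Notation

The norm $\|\cdot\|$, and dist and diam, refer to $L^2([0,1]^d)$, and $\|\cdot\|_p$ is the $L^p$ norm. Let $\mathcal Q_j$ be the partition into dyadic cubes of side $2^{-j}$, and write $|Q|$ for volume. Fix $0<\beta_{\min}\le\beta_{\max}<S$. Let $\mathcal S_j$ consist of the functions that are polynomials of degree at most $S$ on each cube of $\mathcal Q_j$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal S_j$. Put $\varepsilon_n(\beta)=n^{-\beta/(2\beta+d)}$. Constants $c,C$, and those implied by $\asymp$, depend only on the fixed model parameters and may change from line to line.

### Organization

Section 1 states the results. Section 2 comments on the design class, and Section 3 on what remains open. The proofs are in Section 4, apart from one approximation lemma proved in the Appendix.

## 1. Main Results

Let $\Sigma_\beta$ be the set of $[0,1]$-valued functions in the Besov ball $B^\beta_{2,\infty}(M)$ defined in Section 4.1. For $1\le a<\infty$ and $1\le q\le\infty$, let $\mathcal D$ be the set of densities with
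$$\|1/g\|_a\le B,\qquad \Big(\frac1{|Q|}\int_Q g^q\Big)^{1/q}\le \frac B{|Q|}\int_Q g\quad\text{for all dyadic cubes }Q. \tag{1}$$
For $q=\infty$ the $q$th power mean is an essential supremum. Throughout we assume
$$q>\frac{2d}{2\beta_{\min}+d},\qquad\text{and}\qquad q=\infty\ \text{ if }\beta_{\min}<d/4. \tag{2}$$
When $\beta_{\min}>d/2$ we may take $q=1$, and the second condition in (1) is then void. Every density with $B_L\le g\le B_U$ satisfies (1) for all $a$ and $q$, with $B=B_U/B_L$.

For the lower bounds only, we assume $B\ge4$ and that the constant function $1/2$ has $B^{\beta_{\max}}_{2,\infty}$ norm less than $M$.

### 1.1 Estimation of the Regression Function

**Theorem 1.** *For each $j\ge0$ there is an estimator $\hat f_j\in\mathcal S_j$, with $\|\hat f_j\|_\infty\le C$, that has the following property. Let $\Delta_j$ equal $\sup_Q|\hat f_j-\Pi_jf|$ on each $Q\in\mathcal Q_j$. For $\beta\in[\beta_{\min},\beta_{\max}]$, $f\in\Sigma_\beta$, $g\in\mathcal D$ and any nonrandom $w:[0,1]^d\to[0,1]$,*
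$$\mathbb E\int w\,\{\Delta_j^2+(\hat f_j-f)^2\}\le C\Big\{2^{-2j\beta}+\frac{2^{jd}}n\Big(\int w\Big)^{1-1/a}\Big\}.$$
*The same holds for a sample of Poisson$(n/4)$ size.*

Taking $w=1$ gives the rate $\varepsilon_n(\beta)$, which is minimax already under the uniform design. Estimation rates are therefore unaffected by $a$.

### 1.2 Construction of Confidence Sets

Testing rates do depend on $a$. With $s=\beta/d$, define
$$r_0=\frac2{4+1/s},\quad r_1=\frac1{2+1/(as)},\quad r_2=\frac{a+4}{4+8/a+(a+3)/s},\quad r_3=\frac2{4+8/a+1/s},$$
and
$$\rho_n(\beta)=n^{-r(\beta)},\qquad r(\beta)=\begin{cases}\min(r_0,r_1),& s\ge1/2,\\ \min\{r_0,\max(r_2,r_3)\},& s<1/2.\end{cases}$$
The classical exponent is $r_0$. We also put
$$\beta^+=\max\Big\{\frac d2,\ \frac{d\,r(\beta)}{1-2r(\beta)}\Big\}.$$
Then $\varepsilon_n(\beta^+)\le\rho_n(\beta)$, with equality when $r(\beta)\ge1/4$. If $\beta\ge d/2$, then $r(\beta)\ge1/4$ and $\beta^+=\min(a,2)\beta$.

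**Theorem 2.** *Let $\beta\in[\beta_{\min},\beta_{\max}]$ and $0<\alpha<1$. Let $\mathcal N$ be either $\{1/2\}$, or $\Sigma_{\beta'}$ with $\beta<\beta'\le\beta_{\max}$. With $g$ ranging over $\mathcal D$ under both hypotheses, consider*
$$H_0:f\in\mathcal N\qquad\text{vs.}\qquad H_1:f\in\Sigma_\beta,\ \operatorname{dist}(f,\mathcal N)\ge D\rho_n(\beta).$$

1. *Suppose $\mathcal N=\{1/2\}$ or $\beta'\ge\beta^+$. For $D$ large enough, there is a test whose two maximal error probabilities sum to at most $\alpha$ for all large $n$.*
2. *For $D>0$ small enough, the lower limit of this sum exceeds $\alpha$ for every sequence of tests. This holds even if the type I error is evaluated only at $f\equiv1/2$.*

We call $C_n$ *honest* on a model $\mathcal F_n$ if
$$\liminf_n\inf_{f\in\mathcal F_n,\,g\in\mathcal D}\mathbb P(f\in C_n)\ge1-\alpha .$$
We call it *adaptive* over a set $I$ of smoothness indices if, for some constant $\Gamma$,
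$$\limsup_n\ \sup_{\beta\in I}\ \sup_{f\in\mathcal F_n\cap\Sigma_\beta,\,g\in\mathcal D}\mathbb P\{\operatorname{diam}C_n>\Gamma\varepsilon_n(\beta)\}\le\alpha .$$

Let $a>1$. Set $\beta_1=\beta_{\min}$ and $\beta_{i+1}=\beta_i^+$, and let $N\ge1$ be the least index with $\beta_{N+1}\ge\beta_{\max}$. Define
$$\mathcal F_n(M^*)=\Sigma_{\beta_N}\cup\bigcup_{i<N}\big\{f\in\Sigma_{\beta_i}:\operatorname{dist}(f,\Sigma_{\beta_{i+1}})\ge M^*\rho_n(\beta_i)\big\}. \tag{3}$$
We call these $N$ disjoint sets the shells, with $\Sigma_{\beta_N}$ the last.

**Theorem 3.** *Let $a>1$. Let $I=[\beta_{\min},\beta_{\max}]$ if $r(\beta_{\min})\ge1/4$, and $I=\{\beta_{\min}\}\cup(d/2,\beta_{\max}]$ otherwise.*

1. *For $0<\alpha<1$ and $M^*$ large enough, there is a confidence set that is honest on $\mathcal F_n(M^*)$ and adaptive over $I$.*
2. *Let $\alpha<1/3$. If $M^*$ is replaced by a small enough constant in any one shell $i<N$, no such confidence set exists.*

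The model of Mukherjee and Sen, in the slightly larger form used by Aronow and Lopatto, is (3) with $\beta_{i+1}=2\beta_i$ and separation rates $n^{-2\beta_i/(4\beta_i+d)}$. We call it the *classical model*. Define
$$a_*(\beta)=\begin{cases}2,&\beta\ge d/2,\\[2pt] \sqrt{\dfrac{20\beta-d}{4\beta-d}}-1,& d/4<\beta<d/2,\\[2pt] \infty,&\beta\le d/4.\end{cases}$$

**Corollary 1.** *Let $\alpha<1/3$.*

1. *Let $\beta_{\max}\ge2\beta_{\min}$. A confidence set that is honest on the classical model for some $M^*$, and adaptive over $[\beta_{\min},\beta_{\max}]$, exists if and only if $a\ge a_*(\beta_{\min})$.*
2. *Let $a>1$ and $r(\beta_{\min})\ge1/4$. A confidence set that is honest on all of $\Sigma_{\beta_{\min}}$, and adaptive over $[\beta_{\min},\beta_{\max}]$, exists if and only if $\beta_{\max}\le\beta_{\min}^+$.*

For $\beta_{\min}>d/4$, the earlier theorems therefore hold unchanged over a strictly larger class of designs. For $\beta_{\min}>d/2$, a bound on $\int g^{-2}$ is the only assumption needed. For $\beta_{\min}\le d/4$, no finite negative moment can replace the lower bound on $g$.

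**Theorem 4.** *Let $\beta=\beta_{\min}>d/2$ and $0<\alpha<1$. There is a confidence set, constructed without knowledge of $a$ or $B$, with the following properties for all large $n$.*

1. *It covers $f$ with probability at least $1-\alpha$, for every $f\in\Sigma_\beta$ and every density $g$.*
2. *For each $a\ge1$ and $B$ there is $\Gamma$ such that, whenever $\|1/g\|_a\le B$ and $f\in\Sigma_{\beta'}$ with $\beta\le\beta'\le\beta_{\max}$,*
$$\mathbb P\big[\operatorname{diam}C_n>\Gamma\max\{\varepsilon_n(\beta'),\rho_n(\beta)\}\big]\le\alpha .$$

## 2. Choice of the Design Class

Condition (1) allows zeros and poles and imposes no continuity. For example, let $q<\infty$ and $-d/q<u<d/a$. Any density comparable to $|x-x_0|^u$ satisfies (1) for a suitable $B$.

Some control on concentration is needed when $\beta<d/2$. To see this, spread half of the design mass uniformly, and divide the other half among $L$ random cubes of $\mathcal Q_k$. For a small fixed $b$, let $f=1/2-b$ on these cubes, and let $f$ rise smoothly to $1/2+b$ within distance $2^{-k}$ of them. The dips have Besov norm $O(L2^{k(\beta-d/2)})$. For fixed $n$, as $k\to\infty$ and then $L\to\infty$, the law of the data tends to that under $f\equiv1/2$ and $g\equiv1$, while $\|f-1/2\|\to b$.

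The excess of $a_*$ over $2$ comes from not knowing $g$. Suppose that $g$ is known and $\|1/g\|_2\le B$. Form the U-statistic of the variables $(y_i-1/2)/g(x_i)$ with the kernel of $\Pi_k$. Its mean is $\mu=\|\Pi_k(f-1/2)\|^2$, and by the Cauchy–Schwarz inequality its variance is at most $C(2^{kd/2}\mu/n+2^{kd}/n^2)$. This gives the testing exponent $r_0$ at every smoothness.

Our upper bounds use only that $0\le y\le1$ and $\mathbb E(y\mid x)=f(x)$.

## 3. Discussion

Theorem 2 and the threshold in Corollary 1 cover every smoothness. One part of the picture below the threshold remains open. When $r(\beta_{\min})<1/4$, Theorem 3 has optimal separation rates, but it does not assert adaptation to indices in $(\beta_{\min},d/2]$.

We do not claim that condition (2) on $q$ is the weakest possible. The lower bounds use densities that satisfy (1) with $q=\infty$, so raising $q$ would not improve any rate. The radius $M$ is taken as known, as in the two earlier papers.

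## 4. Technical Details

The overall scheme, in which tests select a shell and a second sample bounds the loss of an estimator, is that of Robins and van der Vaart (2006), Bull and Nickl (2013) and Mukherjee and Sen (2018). From Aronow and Lopatto (2026) we take the idea of comparing design-weighted and unweighted residuals up to constants, and of testing adjacent classes through such a residual bound. Cellwise U-statistics appear in Canonne et al. (2018) and Lee and Barber (2021). The new steps are the treatment of sparsely occupied cells and the matching lower bound.

### 4.1 Wavelets, Besov Spaces and Cell Averages

Take a tensor product wavelet basis of Cohen, Daubechies and Vial (1993), with Hölder regularity $S$ and more than $S$ vanishing moments. Let $V$ be the projection onto the scaling functions of the coarsest level $J_0$, and $W_l$ the projection onto the wavelets of level $l$. The ball $B^\beta_{2,\infty}(M)$ is defined by
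$$\|f\|_{(\beta)}=2^{J_0\beta}\|Vf\|+\sup_{l\ge J_0}2^{l\beta}\|W_lf\|\le M .$$
These balls decrease in $\beta$. Write
$$G_Q(u)=\frac{\int_Qug}{\int_Qg},\qquad A_ku=\sum_{Q\in\mathcal Q_k}G_Q(u)1_Q .$$

**Lemma 1.** *Let $\beta\in[\beta_{\min},\beta_{\max}]$.*

1. *For $f\in\Sigma_\beta$, $g\in\mathcal D$ and $k\ge j$,*
$$\|\Pi_jf\|_\infty\le C,\qquad \|f-\Pi_jf\|+\|A_k(f-\Pi_jf)\|\le C2^{-j\beta}.$$
*If $\beta_{\min}>d/2$, this holds for all densities $g$, with $C$ independent of $g$. Here $G_Q$ is read as the Lebesgue average when $\int_Qg=0$.*
2. *There is an integer $m=m(d,S)$ with the following property. Let $R\in\mathcal Q_j$, and let $\pi_Q$ be any probability measure on each subcube $Q\in\mathcal Q_{j+m}$ of $R$. Then $\sup_R|v|\le2\max_Q|\pi_Q(v)|$ for every polynomial $v$ of degree at most $S$.*
3. *Fix $\varphi\in C_c^\infty((0,1)^d)$, and let $\varphi_Q$ be its affine copy on $Q$. Every linear combination $u$ of $(\varphi_Q)_{Q\in\mathcal Q_k}$ satisfies $\|u\|_{(\beta)}\le C2^{k\beta}\|u\|$.*

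Part 2 gives $\|v\|\le C\|A_kv\|$ for $v\in\mathcal S_{k-m}$. Apply this to $v=\Pi_{k-m}f-h$ and use part 1. For $f\in\Sigma_\beta$ and $h\in\mathcal S_{k-m}$ we obtain
$$\|f-h\|^2\le C\sum_{Q\in\mathcal Q_k}|Q|\,G_Q(f-h)^2+C2^{-2k\beta}. \tag{4}$$

For the upper bounds we use two independent samples, each of Poisson$(n/4)$ size. They can be drawn from the $n$ observations except with probability at most $e^{-cn}$, which is absorbed into $\alpha$. All estimators $\hat f_j$ use the first sample.

This randomization can be removed. Replace $C_n$ by the set of functions that it contains with conditional probability above $2/3$ given the data. By Markov's inequality, the probabilities of noncoverage and of excessive diameter are at most tripled.

### 4.2 Proof of Theorem 2

#### 4.2.1 Proof of Part 1

Fix $\beta$, and write $s=\beta/d$, $\rho=\rho_n(\beta)$ and $\kappa=\min(a,2)$. For a trial radius $t\in[\rho,1]$ set
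$$k=m+\lceil\beta^{-1}\log_2(1/t)\rceil,\qquad K=2^{kd}\asymp t^{-1/s},\qquad \lambda=\frac{t^{-1/s}}n,\qquad \nu=\frac{t^{2/a}}{\lambda}.$$
We call the cubes of $\mathcal Q_k$ cells. A cell of density $\lambda$ holds about one observation. Cells with expected count below $\nu$ will have negligible total volume.

Let $N_Q$ be the number of points of the second sample in $Q$, and let $\nu_Q=\mathbb EN_Q$. By Jensen's inequality and (1),
$$\sum_Q|Q|\,\nu_Q^{-p}\le C\lambda^p,\qquad p\in\{\kappa,a\}. \tag{5}$$
Define the weight $w=\sum_Q\mathbb P(N_Q\le2)1_Q$. Since $\mathbb P(N_Q\le 2)\le C\nu_Q^{-a}$, we have
$$\int w\le C\lambda^a. \tag{6}$$

When $N_Q\ge2$, let $U_Q(h)$ be the average of $(y_i-h(x_i))(y_{i'}-h(x_{i'}))$ over pairs of distinct points of the second sample in $Q$. Put
$$T_1(h)=\sum_{Q:N_Q\ge2}|Q|U_Q(h),\qquad T_2(h)=\sum_{Q:N_Q=2}|Q|U_Q(h),\qquad T_3(h,h')=\sum_{Q:N_Q=0}|Q|\sup_Q|h-h'|^2 .$$
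Our statistic is
$$T=\begin{cases}T_1(h),&\text{(I) }\ \nu\ge1,\\ T_1(h)+\nu^{-2}T_2(h')+T_3(h,h'),&\text{(II) }\ \nu<1,\ \lambda\le1,\\ \nu^{-2}T_2(h),&\text{(III) }\ \lambda>1.\end{cases}$$
In case (II), the factor $\nu^{-2}$ amplifies the evidence from sparse cells. It also amplifies estimation error, so we allow a second function $h'$ that is more accurate on those cells.

**Lemma 2.** *Let $h\in\mathcal S_{k-m}$ and $h'$ be nonrandom and bounded by a fixed constant. Let $f\in\Sigma_\beta$, $g\in\mathcal D$ and $\mu=\mathbb ET$. Then $\mu\ge0$, and*
$$\|f-h\|^2\le C(\mu+t^2),\qquad \operatorname{Var}T\le C(\rho^2\mu+\rho^4).$$

**Lemma 3.** *Let $\beta\le\beta'\le\beta_{\max}$ and $t=\max\{\rho,\varepsilon_n(\beta')\}$. Suppose that $\beta'\ge d/2$ or $r(\beta)\ge1/4$. There are nonrandom levels $j\le k-m$ and $l\le k$ with the following property. Take $h=\hat f_j$ and $h'=\hat f_l$, and let $\mu$ be the mean of $T$ given the first sample. Then, for all $f\in\Sigma_{\beta'}$ and $g\in\mathcal D$,*
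$$\mathbb E\mu+\mathbb E\|f-h\|^2\le Ct^2.$$

We first deduce the theorem from these lemmas.

For $\mathcal N=\{1/2\}$, take $t=\rho$ and $h=h'=1/2$. Then $\mu=0$ under $H_0$, and $\mu\ge(cD^2-1)\rho^2$ under $H_1$. By Chebyshev's inequality, the test that rejects when $T>D\rho^2$ has small errors for large $D$.

Next consider the setting of Lemma 3. For $z\ge1$, Lemma 2 gives, conditionally on the first sample,
$$\mathbb P(T<\mu/2-zt^2)\le\frac{C(\rho^2\mu+\rho^4)}{(\mu/2+zt^2)^2}\le\frac{C\rho^2}{zt^2},\qquad \mathbb ET_+\le C(\mu+\rho^2).$$
Define $\hat R^2=C_0(T_++zt^2)$, with $C_0$ a large enough constant. It follows that
$$\mathbb P(\|f-h\|>\hat R)\le\frac{C\rho^2}{zt^2}\quad\text{for }f\in\Sigma_\beta, \tag{7}$$
$$\mathbb E\hat R^2+\mathbb E\|f-h\|^2\le Czt^2\quad\text{for }f\in\Sigma_{\beta'}. \tag{8}$$

If $\beta'\ge\beta^+$, then Lemma 3 applies with $t=\rho$. Reject when $\operatorname{dist}(h,\Sigma_{\beta'})+\hat R\ge D\rho$. By (7) the type II error is at most $C/z$. By (8) the type I error is at most $Cz/D^2$. Choosing $z$ and then $D$ large proves Part 1.

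**Proof of Lemma 2.** We begin with three facts about the exponents.

First, if $s\ge1/2$, only case (I) occurs. Indeed $n\rho^{2+1/(\kappa s)}=1$ and $2/\kappa+1/s\le2+1/(\kappa s)$, so $\nu=nt^{2/a+1/s}\ge1$.

Second, case (III) forces $s<r(\beta)\le r_0$, and hence $s<1/4$. Then $q=\infty$ by (2), so $g\le B$ and $\nu_Q\le C/\lambda\le C$ for every cell.

Third, for $s<1/2$ and all $t\in[\rho,1]$,
$$\nu^{-4}t^{1/s}\min(\lambda^a,\lambda^{-2})=\min\big\{n^{-a-4}t^{-8/a-(a+3)/s},\ n^{-2}t^{-8/a-1/s}\big\}\le\rho^4. \tag{9}$$
The middle expression decreases in $t$, and at $t=\rho$ the inequality says that $r(\beta)\le\max(r_2,r_3)$.

*The mean.* Given $N_Q\ge2$, the variable $U_Q(h)$ has mean $\theta_Q^2$, where $\theta_Q=G_Q(f-h)$. So every term of $T$ has nonnegative mean. By (4), it suffices to show that $\sum_Q|Q|\theta_Q^2\le C(\mu+t^2)$. We split the cells into groups.

- By (5), the cells with $\nu_Q<\min(\nu,1)$ have total volume at most $C(\nu\lambda)^a=Ct^2$. Since $\theta_Q$ is bounded, they contribute at most $Ct^2$.
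- In cases (I) and (II), cells with $\nu_Q\ge1$ have $\mathbb P(N_Q\ge2)\ge1/4$. They contribute at most $4\,\mathbb ET_1(h)$.
- In case (II), cells with $\nu\le\nu_Q<1$ have $\mathbb P(N_Q=2)\ge\nu^2/6$ and $\mathbb P(N_Q=0)\ge1/3$. Since $\theta_Q^2\le2G_Q(f-h')^2+2\sup_Q|h-h'|^2$, they contribute at most $12\nu^{-2}\mathbb ET_2(h')+6\,\mathbb ET_3$.
- In case (III), cells with $\nu_Q\ge\nu$ have $\mathbb P(N_Q=2)\ge c\nu^2$, because $\nu_Q\le C$. They contribute at most $C\mu$.

*The variance.* The data in different cells are independent. Put $p_Q=\mathbb P(N_Q\ge2)$ and $v_Q=\min(1,1/\nu_Q)$. By the Hoeffding decomposition, the variance of $U_Q(h)$ given $N_Q\ge2$ is at most $C(\theta_Q^2/N_Q+1/N_Q^2)$.

A Poisson count satisfies $\mathbb E(N_Q+1)^{-1}\le\nu_Q^{-1}$ and $\mathbb E\{(N_Q+1)(N_Q+2)\}^{-1}\le\nu_Q^{-2}$. Therefore
$$\mathbb E[N_Q^{-1};N_Q\ge2]\le Cp_Qv_Q,\qquad \mathbb E[N_Q^{-2};N_Q\ge2]\le Cv_Q^2,\qquad 1-p_Q\le Cv_Q .$$
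The conditional mean $1\{N_Q\ge2\}\theta_Q^2$ has variance $p_Q(1-p_Q)\theta_Q^4$. Adding the two contributions gives
$$\operatorname{Var}T_1\le C\sum_Q|Q|^2(p_Q\theta_Q^2v_Q+v_Q^2)\le C(\sigma\,\mathbb ET_1+\sigma^2),\qquad \sigma^2=\sum_Q|Q|^2v_Q^2 .$$
We claim that
$$\sigma\le C\rho^2. \tag{10}$$
If $s\ge1/2$, then (5) gives
$$\sigma\le K^{-1}\Big(\sum_Qv_Q^\kappa\Big)^{1/\kappa}\le \frac{CK^{1/\kappa}}n\le C\rho^2 .$$
If $s<1/2$, then $v_Q^2\le\nu_Q^{-\kappa}$ gives $\sigma^2\le C\lambda^\kappa/K\le Cn^{-\kappa}\rho^{-(\kappa-1)/s}$. So it suffices to check that
$$r(\beta)\le\frac{\kappa}{4+(\kappa-1)/s}.$$
For $\kappa=2$ the right side is $r_0$. For $\kappa=a<2$, both $r_2$ and $r_3$ satisfy the bound: cross-multiplication reduces these two inequalities to $s\le1/2$ and $(a-2)/s\le4a$. This proves (10).

The summands of $T_2$ and $T_3$ are bounded by $C/K$. In case (II), (6) and (9) give
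$$\operatorname{Var}(\nu^{-2}T_2+T_3)\le C\nu^{-4}\lambda^a/K\le C\rho^4 .$$
In case (III), $\mathbb P(N_Q=2)\le C\lambda^{-2}$, so (9) gives $\operatorname{Var}T\le C\nu^{-4}\lambda^{-2}/K\le C\rho^4$. ∎

**Proof of Lemma 3.** For $i\le k$ and any weight $0\le w_0\le1$ that is constant on cells, Lemma 1 gives
$$\int w_0\,\{A_k(f-\hat f_i)\}^2\le C2^{-2i\beta'}+2\int w_0\Delta_i^2. \tag{11}$$
So the expectation of the left side obeys the bound of Theorem 1, with smoothness $\beta'$.

*Case (I).* Take $j=\lceil\log_2(1/t)/\beta'\rceil\le k-m$. Since $t\ge\varepsilon_n(\beta')$, we have $2^{-2j\beta'}+2^{jd}/n\le Ct^2$. Theorem 1 and (11), with weight $1$, bound $\mathbb E\|f-h\|^2$ and $\mathbb ET_1(h)$ by $Ct^2$.

*Case (II).* Take the same $j$, which handles $\|f-h\|$ and $T_1$. Put
$$\delta=\frac{\lambda^{a-1}}n=\lambda^at^{1/s}\le1,\qquad \eta=\frac{\beta'}{2\beta'+d},\qquad l=\Big\lceil\frac{\log_2(1/\delta)}{2\beta'+d}\Big\rceil .$$
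Since $\nu<1$, we have $\lambda^a>t^2$. Hence $\delta>t^{(2\beta+d)/\beta}$, and so $l\le k$. By (6), the bound of Theorem 1 at level $l$ with weight $w$ is at most $C(2^{-2l\beta'}+2^{ld}\delta)\le C\delta^{2\eta}$. We claim that
$$\delta^\eta\le t\nu. \tag{12}$$

Inequality (9) gives $\delta^{1/4}\le t\nu$, which proves (12) when $\eta\ge1/4$.

If $\eta<1/4$, then $r(\beta)\ge1/4$ by hypothesis. Hence $t=n^{-\eta}$ and $s\ge1/4$. At the radius $t=n^{-y}$, the quantity $\log_n(t\nu/\delta^y)$ equals
$$\Phi(y)=1-y(2/a+1/s)+(a-1)\,y\,(1-y/s).$$
This function is concave, and $\Phi(0)=1$. Also $\Phi(1/4)\ge0$, by (9) at the radius $n^{-1/4}\ge\rho$, where $\lambda\le1$. Thus $\Phi(\eta)\ge0$, which is (12).

By (11) and (12), $\nu^{-2}\mathbb ET_2(h')\le C\nu^{-2}\delta^{2\eta}\le Ct^2$. The function $\Pi_lf-\Pi_jf$ is a polynomial on each cell, so equivalence of norms on polynomials gives
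$$\mathbb ET_3\le C\Big(\mathbb E\int w\Delta_l^2+\mathbb E\int\Delta_j^2+\|\Pi_lf-\Pi_jf\|^2\Big)\le Ct^2 .$$

*Case (III).* Here $s<1/4$, so $r(\beta)<1/4$ and $\beta'\ge d/2$. Take $j=\lfloor(\log_2n)/(2d)\rfloor$. This is at most $k-m$ because $t^{-1/s}>n$. Theorem 1 gives $\mathbb E\|f-h\|^2\le Cn^{-1/2}\le Ct^2$. Since $\mathbb P(N_Q=2)\le C\lambda^{-2}$, (11) gives $\mathbb E\mu\le C\nu^{-2}\lambda^{-2}n^{-1/2}$. In this case (9) reads $\nu^{-4}\lambda^{-3}n^{-1}\le\rho^4$. As $\lambda>1$, we conclude that $\mathbb E\mu\le C\rho^2$. ∎

#### 4.2.2 Proof of Part 2

We use the second moment method (Ingster and Suslina, 2003). Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$ that is orthogonal to all polynomials of degree at most $S$. For $\zeta\in(0,1)$ put
$$t=\zeta\rho_n(\beta),\qquad k=\lceil\beta^{-1}\log_2(1/t)\rceil,\qquad K=2^{kd}.$$
The alternatives have the form
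$$f=\frac12+b\sum_{Q\in\mathcal Q_k}u_Q\varphi_Q,\qquad \max_Q|u_Q|\le2^{d/2},\qquad \frac{t^2}2\le\sum_Q|Q|u_Q^2\le2t^2. \tag{13}$$
By part 3 of Lemma 1, $f\in\Sigma_\beta$ for a small constant $b\le1/2$ that does not depend on $\zeta$. Moreover $\Pi_kf=1/2$. For every $h\in\Sigma_{\beta'}$ and large $n$, this gives
$$\|f-h\|\ge\|f-\Pi_kf\|-\|h-\Pi_kh\|\ge ct-Ct^{\beta'/\beta}\ge ct/2 .$$
So $f$ satisfies $H_1$ with $D=c\zeta/2$, for either choice of $\mathcal N$.

The designs are $g=\tilde g/\int\tilde g$, where $\tilde g\le1$ is constant on cells and $\int\tilde g\ge1/2$. Observe a Poisson process of intensity $4n\tilde g$, with responses drawn from $f$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from $(f,g)$. It therefore suffices to find null and alternative priors whose mixtures in this Poisson experiment have $\chi^2$ divergence at most $C\zeta^2$. The priors may put mass $o(1)$ outside the hypotheses. The two errors then sum to at least $1-C\zeta-o(1)$.

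We use one formula twice. Suppose a cell holds $\ell$ uniform points and $u_Q=\pm u$ with a fair sign. The likelihood ratio of its responses against fair coins is
$$L_Q=\frac12\sum_\pm\prod_{i=1}^\ell\{1\pm2bu\,\varphi_Q(x_i)(2y_i-1)\}.$$
Under the null it has mean one and variance
$$\frac{(1+\vartheta)^\ell+(1-\vartheta)^\ell}2-1,\qquad\vartheta=4b^2u^2\|\varphi\|^2. \tag{14}$$

*Case $r(\beta)=r_0$.* Take $\tilde g=1$ and independent $u_Q=\pm t$. Averaging (14) over the counts gives
$$1+\chi^2=\cosh(4n\vartheta/K)^K\le\exp(Cn^2t^4/K)\le\exp(C\zeta^4).$$

*Case $s\ge1/2$ and $r(\beta)=r_1$.* On one cell put $\tilde g=K^{-1/a}$ and $u_Q=t\sqrt K$. Elsewhere put $\tilde g=1$ and $u_Q=0$. Then (13) holds and $\int g^{-a}\le2$. On every dyadic cube the supremum of $g$ is at most twice its average, so $g\in\mathcal D$. With this design under both hypotheses,
$$1+\chi^2=\exp\Big(16n\int(f-1/2)^2\tilde g\Big)\le\exp(Cnt^2K^{-1/a})\le\exp(C\zeta^2).$$

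*Case $s<1/2$ and $r(\beta)=\max(r_2,r_3)$.* Put $\lambda_0=t^{2/a}$ and $\lambda_1=\min(1,K/n)$. Then
$$\Xi:=\frac{n^2t^4\lambda_0^4}{K\lambda_1^{a+2}}\asymp\max\big\{n^2t^{4+8/a+1/s},\ n^{a+4}t^{4+8/a+(a+3)/s}\big\}\le\zeta^4. \tag{15}$$
Since $s<1/2$, we have $Kt^2\to\infty$. We also have $\lambda_0/\lambda_1\to0$. This is clear when $\lambda_1=1$, and otherwise it follows from $\Xi=Kt^2(\lambda_0/\lambda_1)^{a+4}$.

Choose a dyadic cube $R$ with $|R|\asymp\lambda_1^a$ and $|R|\le\lambda_1^a/2$. In each cube of $\mathcal Q_{k-1}$ inside $R$, mark one cell. There are $2^{-d}K|R|\to\infty$ marked cells. Independently, declare each marked cell a *hole* with probability
$$\pi=2^dt^2/|R|\asymp(\lambda_0/\lambda_1)^a\to0 .$$
Under both hypotheses set
$$\tilde g=\begin{cases}\lambda_0&\text{on the holes},\\ \lambda_1&\text{on the rest of }R,\\ 1&\text{outside }R.\end{cases}$$
Under the null, $f\equiv1/2$. Under the alternative, the $u_Q$ are independent fair signs on the holes and zero elsewhere.

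The number of holes is binomial with mean $Kt^2\to\infty$. So their total volume lies in $[t^2/2,2t^2]$ with probability tending to one. On this event (13) holds, and
$$\int g^{-a}\le\int\tilde g^{-a}\le1+|R|\lambda_1^{-a}+2t^2\lambda_0^{-a}\le4 .$$
A dyadic cube that strictly contains $R$ has at least half its volume outside $R$. A dyadic cube inside $R$ that is larger than a cell has at least half its volume outside the holes. On all other dyadic cubes $\tilde g$ is constant. Hence the supremum of $g$ on any dyadic cube is at most twice its average, and $g\in\mathcal D$.

Under both mixtures the cells are independent, and only the marked cells differ. Their counts have mean $\nu_0=4n\lambda_0/K$ on holes and $\nu_1=4n\lambda_1/K\le4$ otherwise. For large $n$, the posterior probability that a marked cell with $\ell$ points is a hole satisfies
$$p_\ell\le2e^4\pi(\nu_0/\nu_1)^\ell .$$
The likelihood ratio of the cell is $1-p_\ell+p_\ell L_Q$. The variance (14) vanishes for $\ell\le1$ and is at most $2^\ell$ otherwise. Also $\mathbb P(N_Q=\ell)\,p_\ell=\pi e^{-\nu_0}\nu_0^\ell/\ell!$. The divergence of one marked cell is therefore at most
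$$\sum_{\ell\ge2}\pi\frac{\nu_0^\ell}{\ell!}\,p_\ell\,2^\ell\le C\pi^2\frac{\nu_0^4}{\nu_1^2}.$$
Multiplying over the marked cells and using (15),
$$1+\chi^2\le\exp\big(CK|R|\pi^2\nu_0^4/\nu_1^2\big)\le\exp(C\Xi)\le\exp(C\zeta^4).$$
Taking $\zeta$ small completes the proof. ∎

### 4.3 Proof of Theorem 3 and Corollary 1

*One shell.* Fix $i\le N$, and put $\beta=\beta_i$ and $\bar\beta=\min(\beta^+,\beta_{\max})$. Suppose first that $r(\beta)\ge1/4$, which always holds for $i\ge2$.

Consider the radii $2^u\varepsilon_n(\bar\beta)$, $u=0,1,\dots$, that are smaller than $\varepsilon_n(\beta)$, together with $\varepsilon_n(\beta)$ itself. Each such radius $t$ is at least $\rho_n(\beta)$ and equals $\varepsilon_n(\beta')$ for some $\beta'\in[\beta,\bar\beta]$. Section 4.2.1 provides, for each $t$, a ball with centre $h$ and radius $\hat R$. Let $C_{n,i}$ be the intersection of these balls.

By (7), $C_{n,i}$ misses a function $f\in\Sigma_\beta$ with probability at most
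$$\sum_t\frac{C\rho_n(\beta)^2}{zt^2}\le\frac Cz .$$
Now let $f\in\Sigma_{\beta''}$ with $\beta''\in[\beta,\bar\beta]$. One of the radii lies in $[\varepsilon_n(\beta''),2\varepsilon_n(\beta'')]$, and its index satisfies $\beta'\le\beta''$. By (8),
$$\mathbb P\{\operatorname{diam}C_{n,i}>\Gamma\varepsilon_n(\beta'')\}\le Cz/\Gamma^2. \tag{16}$$

If $r(\beta)<1/4$, then $i=1$. Let $C_{n,1}$ be the ball of radius $\sqrt z\,\varepsilon_n(\beta)$ around $\hat f_j$, where $2^j\asymp n^{1/(2\beta+d)}$. By Theorem 1 it misses $f\in\Sigma_\beta$ with probability at most $C/z$.

*Selecting the shell.* For each $i<N$, test the null $\Sigma_{\beta_{i+1}}$ against the $i$th shell. By Theorem 2, for large $M^*$ each test has errors at most $\alpha/(4N)$. Let $\hat\imath$ be the first index at which the null is rejected, with $\hat\imath=N$ if there is none. Report $C_n=C_{n,\hat\imath}$.

If $f$ lies in shell $i$, then all nulls with smaller index are true, and for $i<N$ the $i$th alternative is true. Thus $\mathbb P(\hat\imath\ne i)\le\alpha/4$. Honesty follows on taking $z$ large.

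Suppose also that $f\in\Sigma_{\beta''}$ with $\beta''\in I$. Since $f\in\Sigma_{\beta_i}$, we may assume $\beta''\ge\beta_i$. If $i<N$, then $f\notin\Sigma_{\beta_{i+1}}$, so in all cases $\beta''\le\min(\beta_i^+,\beta_{\max})$. When $r(\beta_i)\ge1/4$, (16) gives the diameter bound. When $r(\beta_i)<1/4$, we have $\beta_i^+=d/2$. The definition of $I$ then forces $\beta''=\beta_{\min}$, and the fixed radius suffices. This proves Part 1.

*Sharpness.* Suppose that $C_n$ is honest and adaptive when shell $i<N$ has separation $D\rho_n(\beta_i)$. Accept the hypothesis $f\equiv1/2$ exactly when
$$1/2\in C_n\quad\text{and}\quad\operatorname{diam}C_n\le\Gamma\varepsilon_n(\beta_{\max}).$$
The type I error is at most $2\alpha+o(1)$. Since $\beta_{\max}>\beta_i^+$, we have $\varepsilon_n(\beta_{\max})=o(\rho_n(\beta_i))$. On the shell, acceptance therefore implies $f\notin C_n$ for large $n$, so the type II error is at most $\alpha+o(1)$. As $3\alpha<1$, this contradicts Part 2 of Theorem 2 for small $D$. ∎

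*Proof of Corollary 1.* We always have $r_3<r_0$. Cross-multiplication shows that
$$r_1\ge r_0\iff a\ge2,\qquad r_2\ge r_0\iff a(a+2)(4s-1)\ge16s .$$
Hence $r(\beta)=r_0$ if and only if $a\ge a_*(\beta)$.

If $a\ge a_*(\beta_{\min})$, then $a\ge2$ and $\beta_{\min}>d/4$. It follows that $r(\beta_{\min})>1/4$ and that (3) is the classical model. Theorem 3 applies.

If $a<a_*(\beta_{\min})$, then $\rho_n(\beta_{\min})$ is polynomially larger than the classical separation rate $\varepsilon_n(2\beta_{\min})$, and so also than $\varepsilon_n(\beta_{\max})$. For any fixed $D$ and $M^*$, the alternatives of Theorem 2 with $\beta=\beta_{\min}$ and $\beta'=2\beta_{\min}$ eventually lie in the classical model. The test in the sharpness argument again gives a contradiction.

The second assertion follows from Part 1 of Theorem 3 when $N=1$, and from Part 2 when $N\ge2$. ∎

### 4.4 Proof of Theorem 4

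For each dyadic $t\in[n^{-1/2},1]$, take $k$ as in Section 4.2.1 and $j=\min\{k-m,\lfloor d^{-1}\log_2(nt^2)\rfloor\}$. Put
$$T^{(t)}=T_1(\hat f_j)+\sum_{Q:N_Q\le1}|Q|,\qquad \hat\sigma_t^2=\sum_Q\frac{|Q|^2}{(N_Q+1)^2}.$$
Call $t$ *admissible* if $\sum_{t'\ge t}\hat\sigma_{t'}/t'^2\le1$, where $t'$ runs over the same dyadic radii. This event is determined by the counts at level $k$. Let $C_n$ be the intersection, over admissible $t$, of the balls with centre $\hat f_j$ and squared radius $C_0(T^{(t)}_++zt^2)$. An empty family gives $C_n=L^2$.

*Coverage.* Condition on the first sample and on the counts at level $k$, and let $\mu$ be the conditional mean of $T^{(t)}$. By (4), $\|f-\hat f_j\|^2\le C(\mu+t^2)$. By the Hoeffding decomposition, the conditional variance is at most $C(\hat\sigma_t\mu+\hat\sigma_t^2)$. These constants do not depend on $g$, since $\beta>d/2$. As in (7), an admissible ball misses $f$ with conditional probability at most $C\hat\sigma_t/(zt^2)$. Therefore
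$$\mathbb P(f\notin C_n)\le\frac Cz\,\mathbb E\sum_{t\text{ admissible}}\frac{\hat\sigma_t}{t^2}\le\frac Cz .$$

*Diameter.* Let $\|1/g\|_a\le B$ and $f\in\Sigma_{\beta'}$, and put $\tau=\max\{\varepsilon_n(\beta'),\rho_n(\beta)\}$. For a large constant $L$, choose a dyadic $t\in[L\tau,2L\tau]$. By (10), $\mathbb E\hat\sigma_{t'}\le C\rho_n(\beta)^2$ for all $t'\ge t$. So $t$ is admissible with probability at least $1-C/L^2$.

The choice of $j$ gives $2^{-2j\beta'}+2^{jd}/n\le Ct^2$. We are in case (I), so $\lambda^a\le t^2$. Theorem 1, (6) and (11) now give $\mathbb E\mu\le Ct^2$, and hence $\mathbb ET^{(t)}_+\le Ct^2$. Markov's inequality finishes the proof. ∎

### 4.5 Proof of Theorem 1

Fix $R\in\mathcal Q_j$. For each subcube $Q\in\mathcal Q_{j+m}$ of $R$, let $N_Q$ be the number of points of the estimation sample in $Q$. Let $\pi_Q$ be their empirical distribution and $\bar y_Q$ their mean response. If $Q$ is empty, take $\pi_Q$ uniform and $\bar y_Q=0$. On $R$, define $\hat f_j$ as the polynomial $v$ of degree at most $S$ that minimizes $\sum_Q\{\bar y_Q-\pi_Q(v)\}^2$.

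By part 2 of Lemma 1 the minimizer is unique. Least squares is an orthogonal projection, so the same lemma gives
$$\sup_R|\hat f_j|^2\le4\sum_Q\bar y_Q^2\le C,\qquad \sup_R|\hat f_j-\Pi_jf|^2\le4\sum_Q\{\bar y_Q-\pi_Q(\Pi_jf)\}^2 .$$

Given $N_Q\ge1$, the expression in braces is an average of $N_Q$ independent bounded variables with mean $G_Q(f-\Pi_jf)$. It is also bounded when $N_Q=0$. For binomial and Poisson counts alike,
$$\mathbb E\frac1{N_Q+1}\le\frac{C}{n\int_Qg}\le\frac{C}{n|Q|^2}\int_Q\frac1g .$$
Consequently, on $R$,
$$\mathbb E\Delta_j^2\le4\sum_{Q\subset R}G_Q(f-\Pi_jf)^2+\frac{C2^{jd}}n\cdot\frac1{|R|}\int_R\frac1g .$$

Multiply by $w$ and integrate. The first term contributes at most $C\|A_{j+m}(f-\Pi_jf)\|^2\le C2^{-2j\beta}$. Averaging over cubes contracts the $L^a$ norm, so by Hölder's inequality the second term contributes at most $C2^{jd}n^{-1}(\int w)^{1-1/a}$. Finally, $|\hat f_j-f|\le\Delta_j+|f-\Pi_jf|$, and Lemma 1 bounds the last term. ∎

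## Appendix: Proof of Lemma 1

*Part 1.* On a cube, all norms on polynomials of degree at most $S$ are equivalent. After rescaling, this gives $\|\Pi_jf\|_\infty\le C\|f\|_\infty$.

Taylor's formula and the bounded overlap of wavelet supports give
$$\|W_lf-\Pi_jW_lf\|\le C\min(1,2^{(l-j)S})\|W_lf\|,$$
and likewise for $Vf$ with $l=J_0$. Summing over $l$ and using $\beta_{\max}<S$ yields $\|f-\Pi_jf\|\le C2^{-j\beta}$.

Let $p\in[2,\infty]$ be conjugate to $\min(q,2)$, and put $\omega=d(1/2-1/p)$. By (2), $\omega<\beta_{\min}$. Hölder's inequality and (1) give $|G_Q(u)|\le B|Q|^{-1/p}\|u\|_{L^p(Q)}$. Hence $\|A_ku\|\le B\|u\|_*$, where
$$\|u\|_*^2=\sum_{Q\in\mathcal Q_k}|Q|^{1-2/p}\|u\|_{L^p(Q)}^2 .$$
For $v\in\mathcal S_l$ with $l\ge k$, norm equivalence on each cube of $\mathcal Q_l$ and the inclusion $\ell^2\subset\ell^p$ give $\|v\|_*\le C2^{(l-k)\omega}\|v\|$. Apply this to each term of
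$$f-\Pi_jf=(\Pi_k-\Pi_j)f+\sum_{l>k}(\Pi_l-\Pi_{l-1})f .$$
We obtain
$$\|f-\Pi_jf\|_*\le C2^{-j\beta}+C\sum_{l>k}2^{(l-k)\omega-l\beta}\le C2^{-j\beta}.$$
If $\beta_{\min}>d/2$, we may take $p=\infty$. Then $\|A_ku\|\le\|u\|_*$ for every density.

*Part 2.* This is the norming set argument of Jetter, Stöckler and Ward (1999). Norm equivalence gives $\sup_R|\nabla v|\le C2^j\sup_R|v|$. For $m$ large, $v$ therefore oscillates by at most $\frac12\sup_R|v|$ on each subcube. On a subcube whose closure contains a maximizer of $|v|$, we get $|\pi_Q(v)|\ge\frac12\sup_R|v|$.

*Part 3.* We have $\|Vu\|\le\|u\|$, and $\|W_lu\|\le\|u\|$ for $l\le k$. For $l>k$, write $u=\sum_Qu_Q\varphi_Q$. By the vanishing moments and Taylor's formula, a wavelet coefficient of level $l$ is at most $C2^{-ld/2}2^{(k-l)S}\max|u_Q|$, where the maximum is over the cells that meet the support of the wavelet. Each cell meets $O(2^{(l-k)d})$ such supports. Hence $\|W_lu\|\le C2^{(k-l)S}\|u\|$, and the claim follows because $\beta<S$. ∎
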